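# Learning photonic quantum states by counting monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-body properties of a multiphoton state can be learned by counting photons behind random interferometers. Thomas, Chabaud and Emeriau introduced this classical shadow protocol. Their main theorem says that $\mathcal O(m^{3d}\log(T)/\varepsilon^2)$ copies suffice to estimate $T$ unit-norm observables of degree $d$ on $m$ modes to precision $\varepsilon$, whatever the number of photons. Here, we give a short, self-contained proof from linear algebra and the invariance of the Haar measure. The spectrum of the measurement channel comes from counting monomials, and the variance bound from one inequality between two operator norms. This inequality also replaces a step of the original proof that fails at large photon number. We recover the running-time guarantee as well and, for fixed $d$, lower the exponent from $3d$ to $2d$.

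## I. Introduction

A state of many photons in many modes has far too many parameters to be reconstructed, but an experiment usually needs only a list of expectation values. The classical shadows of Huang, Kueng and Preskill [1] provide such a list from measurements in random bases. Analysing a shadow protocol involves two tasks: inverting its measurement channel and bounding the variance of its estimator.

Thomas, Chabaud and Emeriau [2] brought this method to passive linear optics with photon-number resolving detectors. For the first task, they import the irreducible decomposition of the operator space [3, 4] and the eigenvalues of the channel [3]. These were obtained in the framework of Young diagrams, Gelfand–Tsetlin patterns and Clebsch–Gordan coefficients. For the second task, they match the degree of an observable with the irreducible components supporting it, and expand it in a Gelfand–Tsetlin basis.

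Later work has simplified the first task. Mhiri et al. [5] construct the irreducible components by Howe duality. Baumann et al. [6] start from the known decomposition and invert the channel without Clebsch–Gordan coefficients. West et al. [7] express the eigenvalues as ratios of dimensions for a large class of group representations.

Less is known about the second task. For an observable $O$ and a channel $\mathcal M$, the general variance bounds of [7] are $\operatorname{tr}[O\mathcal M^{-1}(O)]$ (see also [8]) and $\|\mathcal M^{-1}(O)\|_\infty^2$. The former grows with the photon number at fixed degree and norm, and the latter has still to be related to $\|O\|_\infty$. For degree one, Senge [9] reports a bound linear in the number of modes.

Here, we prove the guarantees of [2] for every degree and photon number, without relying on any of these results. Our main observation is that each value of the estimator is an eigenvalue of an operator of the same degree as the observable. The largest eigenvalue of such an operator exceeds the root mean square of its eigenvalues by a factor that is bounded independently of the photon number. The mean square, averaged over the interferometer, can be read off the channel.

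## II. Photonic classical shadows

**Background.** Fix $n$ photons in $m\ge2$ modes; for $m=1$ there is nothing to estimate. Let $\Phi_m^k$ be the set of $m$-tuples of nonnegative integers with sum $k$, and put

$$
D_k=|\Phi_m^k|=\binom{m+k-1}{k}\le m^k,\qquad D_{-1}=0 .
$$

The state space $\mathcal H$ has the Fock basis $\{|\mathbf s\rangle:\mathbf s\in\Phi_m^n\}$. An interferometer $U\in\mathbb U(m)$ acts by the unitary $\varphi(U)$ that fixes the vacuum and substitutes $a_j^\dagger\mapsto\sum_iU_{ij}a_i^\dagger$.

An operator on $\mathcal H$ has *degree at most $d$* if it lies in

$$
\mathcal A_d=\operatorname{span}\{E_{\mathbf p,\mathbf q}:\ \mathbf p,\mathbf q\in\Phi_m^k,\ k\le d\},\qquad
E_{\mathbf p,\mathbf q}=\prod_i (a_i^\dagger)^{p_i}\prod_i a_i^{q_i}.
$$

By normal ordering, this includes every polynomial of degree $d$ in the $a_i^\dagger a_j$. Monomials with $k>n$ vanish on $\mathcal H$, so we may always take $d\le n$.

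**Protocol.** Each copy of the unknown state $\rho$ passes through an independent Haar-random interferometer $U$, and the photons are counted. This is a measurement in the basis $|\mathbf s_U\rangle=\varphi(U)^\dagger|\mathbf s\rangle$. A *classical shadow* of size $N$ is the list of $N$ pairs $(U,\mathbf s)$ so obtained. The dephasing map in this basis and the *measurement channel* are

$$
\Delta_U(Y)=\sum_{\mathbf s}\langle\mathbf s_U|Y|\mathbf s_U\rangle\,|\mathbf s_U\rangle\langle\mathbf s_U|,\qquad
\mathcal M=\mathbb E_U\,\Delta_U . \tag{1}
$$

We show in Appendix B that $\mathcal M$ is invertible. The single-shot estimator of $\langle O\rangle_\rho=\operatorname{tr}(O\rho)$ is

$$
f_O(U,\mathbf s)=\langle\mathbf s_U|\mathcal M^{-1}(O)|\mathbf s_U\rangle . \tag{2}
$$

**Sample complexity.** The *photonic shadow-norm* of [2] is given by the largest second moment of this estimator over all states $\sigma$:

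$$
\|O\|_{\mathscr P}^2=\max_\sigma\ \mathbb E_U\sum_{\mathbf s}\langle\mathbf s_U|\sigma|\mathbf s_U\rangle\,f_O(U,\mathbf s)^2 . \tag{3}
$$

Write $O^\circ=O-\operatorname{tr}(O)\,\mathbb I/D_n$ for the traceless part of $O$. The following statement contains Theorems 1 and 4 and Lemma 2 of [2], with explicit constants.

**Theorem 1 (Sample complexity).**

*(i) Let $O_1,\dots,O_T$ be observables on $\mathcal H$, let $v=\max_t\|O_t^\circ\|_{\mathscr P}^2$, and let $\varepsilon>0$ and $0<\delta<1$. For every state $\rho$, a classical shadow of size*

$$
N=\lceil 11v/\varepsilon^2\rceil\,\lceil2\ln(T/\delta)\rceil
$$

*yields all the $\langle O_t\rangle_\rho$ to within $\varepsilon$, with probability at least $1-\delta$.*

*(ii) If an observable $O$ has degree at most $d$, then for every photon number*

$$
\max\big\{\|O\|_{\mathscr P}^2,\ \|O^\circ\|_{\mathscr P}^2\big\}\ \le\ 2D_d^3\,\frac{\operatorname{tr}O^2}{D_n}\ \le\ 2m^{3d}\,\|O\|_\infty^2 .
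$$

The whole proof is in Appendices A, B and C.1.

**Time complexity.** The monomials used in that proof also give the post-processing guarantee, Theorem 2 of [2], with no need for permanents (Appendix C.2).

**Theorem 2 (Computational complexity).** *Let $O$ be given by its coefficients on the monomials of degree at most $d$, where $d\ge1$. The values of $f_O$ on a shadow of size $N$, and hence the estimate of $\langle O\rangle_\rho$, can be computed exactly in $\operatorname{poly}(N,n,m^d)$ arithmetic operations.*

## III. Discussions

The exponent $3d$ comes from two counts. The space $\mathcal A_d$ has a basis of $D_d^2$ monomials, of which $D_d$ are diagonal. Inverting the channel costs about the ratio of these numbers, and passing from the mean squared eigenvalue to the largest one costs $D_d^2$.

The second step also closes a gap. The proof of Lemma 2 in [2] uses the estimate $\operatorname{tr}[\Pi_k(O^\circ)^2]\le\|O\|_\infty^2\dim V_k$, where $\Pi_k$ projects onto the $k$-th irreducible component $V_k$. For $m=2$ and $O=\hat n_1-\hat n_2\in V_1$, the two sides are $n(n+1)(n+2)/3$ and $3n^2$, so the estimate fails for $n\ge6$. Theorem 1 shows that the conclusion drawn in [2] is nevertheless correct.

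As in [2], the photon number need not be fixed. For a block-diagonal observable $O=\bigoplus_nO^{(n)}$ of degree $d$, apply (2) in the sector that was detected. The probability $w_n$ of that sector does not depend on $U$. Conditioning on $n$ shows that the estimator is unbiased, with second moment at most $2m^{3d}\sum_nw_n\|O^{(n)}\|_\infty^2$, whenever this sum is finite. Part (i) then holds with this quantity in place of $v$.

Finally, one more count of monomials lowers the exponent to $2d$, at the price of a constant depending on $d$ (Appendix C.3). We do not claim that $2d$ is optimal, and the degree-one result reported in [9] suggests that it is not.

## Appendix A: Background

### 1. Notations

We equip the space $\mathcal L(\mathcal H)$ of operators with the *normalized* Hilbert–Schmidt inner product:

$$
\langle X,Y\rangle_\tau=\frac{\operatorname{tr}(X^\dagger Y)}{D_n},\qquad \|Y\|_\tau=\langle Y,Y\rangle_\tau^{1/2}\le\|Y\|_\infty .
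$$

The maps $\omega(U):Y\mapsto\varphi(U)Y\varphi(U)^\dagger$ are unitary for this product. A subspace is *invariant* if all of them preserve it.

Let $\Delta$ erase the off-diagonal entries in the Fock basis. Then $\Delta_U=\omega(U)^{-1}\Delta\,\omega(U)$ is an orthogonal projection. The average $\mathcal M$ is therefore self-adjoint. It fixes $\mathbb I$, preserves adjoints and, by invariance of the Haar measure, commutes with every $\omega(U)$.

We write $\hat n_i=a_i^\dagger a_i$, and $\mathbf e_i$ for the $i$-th unit vector. Factorials and binomial coefficients of tuples are products over the entries.

### 2. Observables in the Fock basis

We need two standard facts, which we prove for completeness. For a unit vector $z\in\mathbb C^m$, let

$$
|\psi_z\rangle=\frac1{\sqrt{n!}}\Big(\sum_iz_ia_i^\dagger\Big)^n|0\rangle ,\qquad\text{so that}\quad \varphi(U)|\psi_z\rangle=|\psi_{Uz}\rangle .
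$$

**Lemma 1 (Monomial basis).** *For $0\le k\le n$, the $D_k^2$ monomials $E_{\mathbf p,\mathbf q}$ with $\mathbf p,\mathbf q\in\Phi_m^k$ form a basis of $\mathcal A_k$. Moreover, $\mathcal A_n=\mathcal L(\mathcal H)$, and every nonzero operator has a nonzero expectation value in some $|\psi_z\rangle$.*

*Proof.* For $\mathbf p,\mathbf q\in\Phi_m^j$ we have $\sum_iE_{\mathbf p+\mathbf e_i,\mathbf q+\mathbf e_i}=(n-j)E_{\mathbf p,\mathbf q}$ on $\mathcal H$. A monomial of degree $j<n$ is thus a combination of monomials of degree $j+1$, so those of degree $k$ span $\mathcal A_k$.

If $Y=\sum y_{\mathbf p,\mathbf q}E_{\mathbf p,\mathbf q}$ is a combination of monomials of degree $k$, then

$$
\langle\psi_z|Y|\psi_z\rangle=\frac{n!}{(n-k)!}\sum_{\mathbf p,\mathbf q} y_{\mathbf p,\mathbf q}\prod_i\bar z_i^{\,p_i}z_i^{q_i}.
$$

Suppose this polynomial vanishes on the unit sphere. By homogeneity it vanishes on $\mathbb C^m$, so all its coefficients are zero. This proves independence. For $k=n$ it also gives the last two claims, since $\dim\mathcal L(\mathcal H)=D_n^2$. ∎

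**Lemma 2 (Commutants).** *An operator that commutes with all interferometers on modes $2,\dots,m$ is a function of $\hat n_1$. An operator that commutes with all interferometers is a multiple of $\mathbb I$.*

*Proof.* By differentiation, the operator commutes with $a_i^\dagger a_j$ for all modes $i,j$ concerned. It commutes with $\hat n_2,\dots,\hat n_m$, whose values determine an $n$-photon Fock state, so it is diagonal. Commuting with $a_i^\dagger a_j$ then means that its diagonal entry does not change when a photon hops from $j$ to $i$. Hops among modes $2,\dots,m$ connect all Fock states with the same $s_1$. Hops among all modes connect all Fock states. ∎

## Appendix B: The measurement channel

Interferometers act by linear substitutions, so each $\mathcal A_k$ is invariant. Let $V_k$ be the orthogonal complement of $\mathcal A_{k-1}$ in $\mathcal A_k$, with $\mathcal A_{-1}=0$, and let $\Pi_k$ be the orthogonal projection onto it. By Lemma 1, $V_0,\dots,V_n$ are mutually orthogonal invariant subspaces with sum $\mathcal L(\mathcal H)$, and $\dim V_k=D_k^2-D_{k-1}^2>0$.

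The next statement is Theorem 3 of [2], with the eigenvalues found in [3]. The first half of our proof adapts the classical zonal-function argument for spherical harmonics [10]. The second half is the dimension ratio of [7] (see also [6]), evaluated on monomials.

**Theorem 3 (Closed form of the channel).** *Each $V_k$ is irreducible, and*

$$
\mathcal M=\sum_{k=0}^n\frac{\Pi_k}{D_k+D_{k-1}} . \tag{4}
$$

*In particular $\mathcal M$ is invertible, and $\rho=\mathbb E_{U,\mathbf s}\big[\mathcal M^{-1}(|\mathbf s_U\rangle\langle\mathbf s_U|)\big]$.*

*Proof.* Every nonzero invariant subspace $W$ contains a nonzero function of $\hat n_1$. Indeed, by Lemma 1 and invariance, some $Y\in W$ has a nonzero expectation value in $|\psi_{\mathbf e_1}\rangle=|n,0,\dots,0\rangle$. Average $\omega(U)Y$ over the interferometers on modes $2,\dots,m$. They fix this state, so the average is a nonzero element of $W$. By Lemma 2 it is a function of $\hat n_1$.

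The functions of $\hat n_1$ form a space of dimension $n+1$. Hence there are at most $n+1$ mutually orthogonal nonzero invariant subspaces. We already have $V_0,\dots,V_n$, so none of them splits further.

The monomial $E_{\mathbf p,\mathbf q}$ shifts occupations by $\mathbf p-\mathbf q$, so $\Delta$ keeps it if $\mathbf p=\mathbf q$ and annihilates it otherwise. By Lemma 1, $\Delta$ preserves $\mathcal A_k$ and has trace $D_k$ on it. The same holds for its conjugates $\Delta_U$ and for their average $\mathcal M$.

Being self-adjoint, $\mathcal M$ then preserves $V_k$, with trace $D_k-D_{k-1}$. Its eigenspaces in $V_k$ are invariant, so there is only one. The eigenvalue is

$$
\frac{D_k-D_{k-1}}{D_k^2-D_{k-1}^2}=\frac1{D_k+D_{k-1}} .
$$

Finally, the Born rule gives $\mathbb E_{U,\mathbf s}\big[|\mathbf s_U\rangle\langle\mathbf s_U|\big]=\mathcal M(\rho)$. ∎

To compare with [2], note that

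$$
D_k-D_{k-1}=\binom{k+m-2}{k},\qquad D_k+D_{k-1}=\frac{2k+m-1}{m-1}\binom{k+m-2}{k}.
$$

The eigenvalues in (4) are thus the numbers $s_{\lambda_k}$ of [2]. Also, $\dim V_k$ increases strictly with $k$, so the $V_k$ are inequivalent and are the isotypic components used there.

## Appendix C: Estimating expectation values

### 1. Variance and sample complexity

The following lemma is an operator form of Nikolskii's inequality between the $L^\infty$ and $L^2$ norms (see [11] for compact homogeneous spaces). The averaging in its proof is classical. It appears in the addition theorem for spherical harmonics and in the study of ergodic actions on operator algebras [12].

**Lemma 3 (Norm comparison).** *If $W\subseteq\mathcal L(\mathcal H)$ is an invariant subspace and $Y\in W$, then $\|Y\|_\infty^2\le\dim(W)\,\|Y\|_\tau^2$.*

*Proof.* We may assume $\|Y\|_\tau=1$. Extend $B_1=Y$ to an orthonormal basis $B_1,\dots,B_r$ of $W$, and put $Q=\sum_jB_j^\dagger B_j$. This sum is the same for every orthonormal basis of $W$, because two such bases differ by a unitary matrix. The $\omega(U)B_j$ form such a basis, so $\omega(U)Q=Q$ for all $U$.

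By Lemma 2, $Q$ is a multiple of $\mathbb I$, and taking the trace gives $Q=r\,\mathbb I$. Therefore $Y^\dagger Y\le r\,\mathbb I$. ∎

*Proof of Theorem 1(ii).* Put $X=\mathcal M^{-1}(O)$. By Theorem 3 and its proof, $X$ and all the $\Delta_U(X)$ lie in $\mathcal A_d$. By (1) and (2), $f_O(U,\mathbf s)$ is an eigenvalue of $\Delta_U(X)$. Hence

$$
\begin{aligned}
\|O\|_{\mathscr P}^2
&\le\mathbb E_U\|\Delta_U(X)\|_\infty^2 &&\text{(the probabilities in (3) sum to one)}\\
&\le D_d^2\ \mathbb E_U\|\Delta_U(X)\|_\tau^2 &&\text{(Lemma 3 with } W=\mathcal A_d)\\
&=D_d^2\,\langle X,\mathcal M(X)\rangle_\tau &&(\Delta_U\text{ is an orthogonal projection)}\\
&=D_d^2\,\langle\mathcal M^{-1}(O),O\rangle_\tau\\
&\le D_d^2\,(D_d+D_{d-1})\,\|O\|_\tau^2 &&\text{(by (4)).}
\end{aligned}
$$

The last expression is at most $2D_d^3\|O\|_\tau^2\le2m^{3d}\|O\|_\infty^2$. The same bound holds for $O^\circ$, since $O^\circ\in\mathcal A_d$ and $\|O^\circ\|_\tau\le\|O\|_\tau$. ∎

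For $O^\circ$ one may instead take $W=V_1\oplus\dots\oplus V_d$, whose dimension is at most $d\dim V_d$. The same chain then gives $\|O^\circ\|_{\mathscr P}^2\le d\,s_{\lambda_d}^{-1}\dim(V_d)\,\|O^\circ\|_\infty^2$, which is the explicit form of the bound stated in [2].

*Proof of Theorem 1(i).* This is the usual median-of-means argument [1]. By Theorem 3 and self-adjointness, $f_O$ has mean $\langle O\rangle_\rho$. Since $\mathcal M(\mathbb I)=\mathbb I$, it differs from $f_{O^\circ}$ by a constant. Each $f_{O_t}$ therefore has variance at most $v$. If $v=0$, then $\langle O_t\rangle_\rho=\operatorname{tr}(O_t)/D_n$ and no samples are needed.

Otherwise, split the shadow into $K=\lceil2\ln(T/\delta)\rceil$ batches of size $\lceil11v/\varepsilon^2\rceil$. For each $t$, output the median of the batch means of $f_{O_t}$.

By Chebyshev's inequality, a batch mean errs by more than $\varepsilon$ with probability at most $1/11$. The median does so only if at least $K/2$ batches do. The batches are independent, so this has probability at most

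$$
2^K\,11^{-K/2}\le e^{-K/2}\le\delta/T .
$$

A union bound over $t$ finishes the proof. ∎

### 2. Running time

*Proof of Theorem 2.* For $\mathbf p,\mathbf q\in\Phi_m^k$,

$$
\langle\mathbf s|E_{\mathbf p,\mathbf q}|\mathbf s\rangle=\delta_{\mathbf p,\mathbf q}\,\mathbf p!\binom{\mathbf s}{\mathbf p},\qquad
\operatorname{tr}E_{\mathbf p,\mathbf q}=\delta_{\mathbf p,\mathbf q}\,\mathbf p!\binom{n+m-1}{k+m-1}. \tag{5}
$$

The second formula follows from the first by taking the coefficient of $x^n$ in $\prod_i\sum_{s\ge0}\binom s{p_i}x^s=x^k(1-x)^{-k-m}$. Normal ordering gives

$$
E_{\mathbf p,\mathbf q}^\dagger E_{\mathbf p',\mathbf q'}=\sum_{\mathbf r\le\mathbf p,\,\mathbf p'}\mathbf r!\binom{\mathbf p}{\mathbf r}\binom{\mathbf p'}{\mathbf r}E_{\mathbf q+\mathbf p'-\mathbf r,\ \mathbf p+\mathbf q'-\mathbf r},
$$

where the order on tuples is entrywise. For monomials of degree at most $d$, the sum has at most $2^d\le m^d$ terms. There are at most $(d+1)m^{2d}$ such monomials, so (5) gives their Gram matrix in $\operatorname{poly}(n,m^d)$ operations.

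Apply Gram–Schmidt to them in order of increasing degree, without normalizing, and discard zero vectors. This yields orthogonal bases of $V_0,\dots,V_d$. By (4), we obtain $X=\mathcal M^{-1}(O)$ as a combination of monomials.

For each pair $(U,\mathbf s)$, expand $\omega(U)X$ by linear substitution. Each monomial produces at most $m^{2d}$ normally ordered monomials. Then evaluate $f_O(U,\mathbf s)=\langle\mathbf s|\,\omega(U)(X)\,|\mathbf s\rangle$ with (5). ∎

### 3. Observables of constant degree

This last result is not needed for Theorems 1–3. It isolates the components $\Pi_k(O)$ by Lagrange interpolation. That is usually done with the Casimir operator (see [6]); we use a quantum channel, because a unital channel does not increase the operator norm.

**Proposition 1.** *For each $d$ there is a constant $C_d$, independent of $m$ and $n$, such that every observable $O\in\mathcal A_d$ satisfies $|f_O(U,\mathbf s)|\le C_d\,m^d\|O\|_\infty$ for all $U$ and $\mathbf s$. In particular, $\|O\|_{\mathscr P}^2\le C_d^2\,m^{2d}\|O\|_\infty^2$.*

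*Proof.* Let $\Delta'$ be the average of $\omega$ over independent uniform phase shifts on the first $h=\lfloor m/2\rfloor$ modes, and put $\mathcal M'=\mathbb E_U\,\omega(U)^{-1}\Delta'\omega(U)$. As an average of maps $\omega(\cdot)$, it preserves each $V_k$ and does not increase $\|\cdot\|_\infty$. It is also an average of orthogonal projections and commutes with every $\omega(U)$. By Theorem 3, it acts on $V_k$ as a scalar $\mu_k\in[0,1]$, with $\mu_0=1$.

The map $\Delta'$ keeps $E_{\mathbf p,\mathbf q}$ if $\mathbf p$ and $\mathbf q$ agree on the first $h$ modes, and annihilates it otherwise. Among the kept pairs of degree $k\ge1$, exactly $\binom{m-h+k-1}{k}^2$ vanish on these modes. In the other kept pairs, $\mathbf p$ and $\mathbf q$ share an occupied mode, so there are at most $m^{2k-1}$ of them.

The trace of $\mathcal M'$ on $\mathcal A_k$ is therefore $4^{-k}D_k^2+\mathcal O_k(m^{2k-1})$, and it does not depend on $n$. Subtracting the trace on $\mathcal A_{k-1}$ and dividing by $\dim V_k$ gives $\mu_k=4^{-k}+\mathcal O_k(1/m)$.

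Hence there is an $m_0$, depending only on $d$, such that $\mu_0,\dots,\mu_d$ are at least $4^{-d}$ apart whenever $m\ge m_0$. In that case, for $k\le d$,

$$
\Pi_k(O)=\prod_{\substack{0\le j\le d\\ j\ne k}}\frac{\mathcal M'-\mu_j}{\mu_k-\mu_j}\,(O),\qquad\text{so}\qquad
\|\Pi_k(O)\|_\infty\le(2\cdot4^d)^d\,\|O\|_\infty .
$$

For $m<m_0$, Lemma 3 gives $\|\Pi_k(O)\|_\infty\le D_d\|O\|_\tau\le m_0^d\|O\|_\infty$. In both cases the claim follows from (2) and (4), since

$$
|f_O(U,\mathbf s)|\le\|\mathcal M^{-1}(O)\|_\infty\le2m^d\sum_{k=0}^d\|\Pi_k(O)\|_\infty .\qquad ∎
$$
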